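# Self-Tuning $\mathcal H^\infty$ Control of Uniformly Coprime Plants with Unknown Delays and Infinitely Many Unstable Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal $\mathcal H^\infty$ controllers for time delay plants are computed from the exact delays. If the plant has infinitely many unstable poles, an arbitrarily small delay error can destabilize the loop. This paper considers uniformly well-posed families of MIMO plants whose factors are uniformly bounded on a half plane containing the imaginary axis. It is shown that one nonlinear controller achieves a finite $L^2$ gain for the whole family if and only if the factors are uniformly coprime. With random probing, the controller also attains in mean square the optimal $\mathcal H^\infty$ cost of the unknown plant, up to $\varepsilon(\|d\|+\|\dot d\|)$ and a transient term, for every disturbance $d$ that does not depend on the probing. The optimum is taken over time-invariant controllers with the same latency and a prescribed bound on the closed-loop gain.

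## 1. Introduction

The skew Toeplitz method solves the mixed sensitivity problem for infinite dimensional plants with finitely many unstable poles; see Toker and Özbay (1995) and Foias et al. (1996). Gümüşsoy and Özbay (2004) treated the dual case of infinitely many unstable poles. Gümüşsoy and Özbay (2006) sorted delay plants into the types IF, FI and FF, and used finite impulse response blocks to remove the unstable cancellations inside the optimal controller. Their aim was an optimal controller that can be implemented reliably, for as large a class of delay plants as possible.

A second obstacle to reliability remains. For plants such as those of FI type, time-invariant stabilizing controllers have no delay margin (Datko et al., 1986; Logemann et al., 1996; Logemann and Townley, 1996). Recent robust designs therefore assume that the open-loop difference equation is strongly stable (Michiels et al., 2026).

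Adaptive control is the natural alternative. Finite gain is known for finite sets of finite dimensional plants (Rantzer, 2021) and for sets that are compact in the gap metric (Buchstaller and French, 2016). Shakouri et al. (2026) stabilize every compact set of stabilizable finite dimensional discrete-time systems, without disturbances. Logemann and Mårtensson (1992) stabilize infinite dimensional plants by searching a countable list of controllers. Delay-adaptive designs give regulation under an unknown input delay (Bresch-Pietri and Krstic, 2010; Wang and Diagne, 2023). Random probing gives asymptotically optimal performance for finite dimensional discrete-time plants (Hazan et al., 2020; Chen and Hazan, 2021). With infinitely many unstable poles, however, even a short interval of delays may not be covered by countably many time-invariant controllers; see Section 4.

We consider families of plants that are uniformly bounded and well posed, in the sense of A.1 and A.2 below. Theorem 3.1 determines exactly which of these families admit one controller with finite gain: the uniformly coprime ones. No gap compactness, finite parametrization or bound on the number of unstable poles is needed. Theorem 3.2 shows that a randomized controller keeps a finite gain and also nearly recovers the optimal $\mathcal H^\infty$ cost of the actual plant. This holds for long disturbances of bounded root-mean-square bandwidth that are independent of the probing. The benchmark is subject to a prescribed bound on the closed-loop gain, which is inactive for regular problems.

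Selecting a model by a discounted residual, with a dwell time, is due to Morse (1996). Lemma 2.4 is a uniform infinite dimensional form of the principle that certainty equivalence implies detectability (Hespanha and Morse, 1999). Its proof borrows the idea of limit operators (Rabinovich et al., 2004). The new step is to localize a trajectory of the switched loop near one frequency, where the family becomes compact, and to exclude the limiting trajectory by Titchmarsh's convolution theorem.

## 2. Preliminary Definitions and Results

For real $a$, let $\mathcal H^\infty_a$ be the space of bounded analytic matrix functions on $\operatorname{Re}s>-a$, with norm $\|G\|_{(a)}$. We write $\mathcal H^\infty$ and $\|G\|_\infty$ when $a=0$. Signals are functions on $\mathbb R$, and matrix-valued signals carry the Frobenius norm. We write $\|f\|$ for the $L^2(\mathbb R)$ norm, and
$$\|f\|_{\lambda,t}^2=\int_{-\infty}^t e^{-2\lambda(t-\tau)}|f(\tau)|^2d\tau .$$
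Transfer functions act causally, and Parseval's theorem gives
$$\|Gf\|_{\lambda,t}\le\|G\|_{(\lambda)}\|f\|_{\lambda,t}.\tag{1}$$
If $\lambda'>\lambda$ and the times $\tau_i\le t$ are at least one unit apart, summing a geometric series gives
$$\sum_i e^{-2\lambda(t-\tau_i)}\|f\|^2_{\lambda',\tau_i}\le\frac{\|f\|^2_{\lambda,t}}{1-e^{-2(\lambda'-\lambda)}}.\tag{2}$$

A plant $P=M^{-1}N$ with $m$ inputs, $p$ outputs and disturbance $w$ is written as $My=Nu+w$, that is,
$$Ez=w,\qquad E=[-N\ \ M],\qquad z=\begin{bmatrix}u\\y\end{bmatrix}.$$
Put $\Pi=[I\ \ 0]$, so that $u=\Pi z$. Unless stated otherwise, signals are locally square integrable and vanish for $t<0$.

Let $\mathcal P$ be a family of such matrices $E$, with real coefficients. The following assumptions are used, with positive constants $\delta_0,K_0,\sigma,\kappa$ common to the family.

- **A.1** $E\in\mathcal H^\infty_{\delta_0}$ and $\|E\|_{(\delta_0)}\le K_0$.
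- **A.2** $|M(s)^{-1}|\le K_0$ for $\operatorname{Re}s>\sigma$ (well-posedness).
- **A.3** $E(s)E(s)^*\ge\kappa^2I$ for $\operatorname{Re}s>0$ (uniform coprimeness).

**Definition 2.1.** A *controller with latency* $\ell>0$ is a map $y\mapsto u$, possibly nonlinear and time varying, such that $u$ on $(-\infty,t+\ell)$ depends only on $y$ on $(-\infty,t)$.

By A.2, the closed loop with such a controller has a unique solution, constructed in steps of length $\ell$.

### 2.1 Checking the Assumptions for Time Delay Plants

Consider $E=[-R\ \ T]$, where
$$R(s)=\sum_{i=0}^nR_i(s)e^{-h_is},\qquad T(s)=\sum_{i=0}^nT_i(s)e^{-\tau_is}.\tag{3}$$
Each $R_i$ and $T_i$ is a polynomial of degree at most $\nu$ divided by $(s+1)^\nu$. We take $h_i\ge0$, $\tau_0=0$, $T_0(\infty)=1$, and $\tau_i>0$ for $i\ge1$. Let the coefficients and delays range over a compact set of such values. The delays need not be commensurate.

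Then A.1 holds with $\delta_0=1/2$. Assumption A.2 holds because $T\to1$ uniformly as $\operatorname{Re}s\to\infty$. For commensurate delays, A.3 can be checked one plant at a time.

**Lemma 2.1.** *Suppose $\tau_i=k_ih$ and $h_i=\tau+l_ih$, with fixed integers $k_i,l_i\ge0$. Let $h>0$, $\tau\ge0$ and the coefficients range over a compact set. Put*
$$\varphi_T(r)=\sum_i T_i(\infty)r^{k_i},\qquad\varphi_R(r)=\sum_i R_i(\infty)r^{l_i}.$$
*Then A.3 holds if and only if, for each plant, $R$ and $T$ have no common zero in $\operatorname{Re}s\ge0$, and $\varphi_R$ and $\varphi_T$ have no common root in $|r|\le1$.*

*Proof.* If A.3 fails, there are plants with converging parameters, and points $s_k$ with $0\le\operatorname{Re}s_k\le\sigma$, at which $R$ and $T$ tend to zero. A finite limit point of $s_k$ is a common zero for the limiting plant. If $|s_k|\to\infty$, a limit point of the corresponding numbers $e^{-hs_k}$ is a common root of its two polynomials.

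Conversely, a common zero contradicts A.3 by continuity. A common root $r$ is nonzero because $\varphi_T(0)=1$. Then $R$ and $T$ tend to zero along $s_k=(2\pi jk-\log r)/h$. $\square$

The second condition holds whenever one of the polynomials has no root in the closed unit disc. This is the root test for F-systems in Gümüşsoy and Özbay (2006).

### 2.2 Smooth Switching among Models

**Definition 2.2.** Fix $0<\delta\le1/2$ and $K\ge1$. A *model* is a pair $(E,F)$, with complex coefficients allowed, such that $|M^{-1}|\le K$ on $\operatorname{Re}s>\sigma$ and the three functions
$$E,\qquad e^sF,\qquad[G\ \ \Theta]:=\begin{bmatrix}E\\\Pi-F\end{bmatrix}^{-1}$$
have norm at most $K$ in $\mathcal H^\infty_{2\delta}$.

Thus $u=Fz$ is a stabilizing controller for $E$ with latency $1$, and every signal $z$ satisfies
$$z=G\,Ez+\Theta\,(u-Fz).\tag{4}$$
The set of models is invariant under the shifts $s\mapsto s+j\omega$. By Montel's theorem it is compact for locally uniform convergence on $\operatorname{Re}s>-2\delta$. From now on, $\|f\|_t$ means $\|f\|_{\delta,t}$.

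Let $D\ge4$ be an integer and let $t_k=t_0+kD$, $k\in\mathbb Z$. Let $\psi_k$ be the trapezoid that equals $1$ on $[t_k+2,t_{k+1}+1]$ and vanishes outside $(t_k+1,t_{k+1}+2)$. Then $\sum_k\psi_k=1$. For a sequence of models $(E_k,F_k)$, put
$$\mathcal Fz=\sum_k\psi_k\cdot(F_kz),\qquad\dot{\mathcal F}z=\sum_k\dot\psi_k\cdot(F_kz).$$

The letter $c$ denotes constants that depend only on $\delta,K,\sigma,m,p$. The letter $C$ denotes constants that may also depend on $D$.

At most two terms of these sums are present on an interval $(\tau,\tau+1)$. Each has $L^2$ norm at most $c\|z\|_{2\delta,\tau}$ there. Hence, by (2),
$$\|\mathcal Fz\|_{\lambda,t+1}+\|\dot{\mathcal F}z\|_{\lambda,t+1}\le c\|z\|_{\lambda,t},\qquad0\le\lambda\le\delta.\tag{5}$$
In the next three lemmas, $(E,F)$ and $(E_k,F_k)$ are arbitrary models.

**Lemma 2.2.** *Let $0\le\lambda\le\delta$ and $\|z\|_{\lambda,t+1}<\infty$, where $z$ need not vanish in the past. Put $w=Ez$ and $v=u-\mathcal Fz$. Then*
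$$\|z\|_{\lambda,t+1}\le c\left(\|z\|_{\lambda,t}+\|w\|_{\lambda,t+1}+\|v\|_{\lambda,t+1}\right).$$

*Proof.* The bound for $u$ follows from (5). Let $y^-$ and $y^+$ be the parts of $y$ on $(-\infty,t)$ and $(t,t+1)$. On $(t,t+1)$ we have $My^+=w+Nu-My^-$. Applying (1) to $M^{-1}$, with weight $-\sigma$, gives $\|y^+\|\le Ke^\sigma\|My^+\|_{L^2(t,t+1)}$. $\square$

**Lemma 2.3.** *There is $D_0=D_0(\delta,K,\sigma,m,p)$ with the following property for $D\ge D_0$. Let $\|z\|_{\delta/2,t_0}<\infty$, where $z$ need not vanish in the past. Suppose that*
$$Ez=0,\qquad u=\mathcal Fz-\tfrac1{s+2}\dot{\mathcal F}z\qquad\text{on }(-\infty,t_0),$$
*and that $E_kz=0$ on $(-\infty,t_k)$ for every $k\le0$. Then $z=0$ on $(-\infty,t_0)$.*

*Proof.* We first find one time $t_*\le t_0$ such that
$$E_kz=0\ \text{ on }(-\infty,t_*)\quad\text{for all }k\le0.\tag{6}$$
Among the rows of all the $E_k$, $k\le0$, choose a maximal set $a_1,\dots,a_r$ that is linearly independent over the quotient field of $\mathcal H^\infty_{2\delta}$. There is $t'\le t_0$ such that all $a_iz$ vanish on $(-\infty,t')$. Let $g$ be a nonzero $r\times r$ minor of these rows.

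Let $a$ be any row of any $E_k$. Cramer's rule gives $ga=\sum_i g_ia_i$ with $g_i\in\mathcal H^\infty_{2\delta}$. Hence $\frac g{s+2}(az)=0$ on $(-\infty,t')$.

Titchmarsh's theorem states that, for nonzero locally integrable functions with supports bounded on the left, the left end points of the supports add under convolution. The signal $az$ vanishes before $t_k$. The impulse response of $g/(s+2)$ is locally integrable, and its support starts at some finite $t_g\ge0$. Therefore $az=0$ before $t'-t_g$. This proves (6) with $t_*=t'-t_g$.

By (5) and Lemma 2.2,
$$\|z\|_{t+1}\le c\|z\|_t\qquad(t+1\le t_0).\tag{7}$$
Let $t_{k+1}\le t_*$. By (4) and (6),
$$z=\Theta_k\left[(\mathcal F-F_k)z-\tfrac1{s+2}\dot{\mathcal F}z\right]\quad\text{on }(-\infty,t_{k+1}).$$
Both $(\mathcal F-F_k)z$ and $\dot{\mathcal F}z$ vanish on $(t_k+2,t_{k+1})$. So (1), (5) and (7) give
$$\|z\|_{t_{k+1}}\le c_0e^{-\delta D}\|z\|_{t_k},$$
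with $c_0$ independent of $D$. Choose $D_0\ge4$ with $c_0e^{-\delta D_0/2}\le1/2$.

The numbers $e^{\delta t_k/2}\|z\|_{t_k}$ are bounded as $k\to-\infty$, because $\|z\|_{\delta/2,t_0}<\infty$. For sufficiently negative $k$, each is at most half of the preceding one. They therefore vanish for such $k$, and (7) gives $z=0$ up to $t_0$. $\square$

The next lemma is the key estimate. It bounds $z$ in terms of how well each model fits the data available *before* that model is used.

**Lemma 2.4.** *Let $D\ge D_0$. For a signal $z$, put $w=Ez$, $v=u-\mathcal Fz$, $r_k=E_kz$ and*
$$B_{\lambda,t}^2=\|w\|^2_{\lambda,t}+\|v\|^2_{\lambda,t}+\sum_{t_k\le t}e^{-2\lambda(t-t_k)}\|r_k\|^2_{t_k}.$$
*Then $\|z\|_{\mu,t}\le CB_{\mu,t}$ for all $t$ and all $0\le\mu\le\delta/4$.*

*Proof.* We claim that for every $\epsilon>0$ there is $C_\epsilon$, independent of the models, of $z$ and of $n$, such that
$$\int_{t_{n-2}}^{t_{n-1}}|z|^2\le\epsilon\|z\|^2_{\delta/2,t_n}+C_\epsilon B^2_{\delta/2,t_n}.\tag{8}$$
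Suppose not. Then for some $\epsilon$ and every integer $i\ge1$, there is a counterexample to (8) with $C_\epsilon=i$. Translate time and relabel so that $n=0$ and $t_0=0$. Set $z=0$ for $t>0$, which changes neither side of (8).

*Choice of a frequency.* For real $\omega$, define $f^\omega=\frac1{s+2}(e^{-j\omega t}f)$. Parseval's theorem gives
$$\int_{\mathbb R}|f^\omega(t)|^2d\omega=2\pi\int_{-\infty}^te^{-4(t-\tau)}|f(\tau)|^2d\tau.$$
Consequently, for $0\le\lambda\le\delta$,
$$\int_{\mathbb R}\|f^\omega\|^2_{\lambda,t}\,d\omega\le c\|f\|^2_{\lambda,t},\qquad\int_{-2D}^{-D}|z|^2\le c\int_{\mathbb R}\int_{-2D}^0|z^\omega|^2dt\,d\omega.$$
Let $\hat x$ be the Fourier transform of $e^{\delta t/2}z$. The Fourier transform of $e^{\delta t/2}z^\omega$ is $\hat x(\zeta+\omega)/(j\zeta+2-\delta/2)$. Since $(1+\zeta^2)^{-3/4}$ is integrable, the Sobolev norms of order $1/4$ satisfy
$$\int_{\mathbb R}\|e^{\delta t/2}z^\omega\|^2_{H^{1/4}(\mathbb R)}d\omega\le c\|z\|^2_{\delta/2,0}.$$
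Comparing the integrals over $\omega$, we find one frequency $\omega$ for which
$$c\int_{-2D}^0|z^\omega|^2>\epsilon\|e^{\delta t/2}z^\omega\|^2_{H^{1/4}(\mathbb R)}+i\,(B^\omega)^2.\tag{9}$$
Here $B^\omega$ is $B_{\delta/2,0}$ formed from $w^\omega$, $v^\omega$ and $r_k^\omega$.

*Equations at that frequency.* For a Lipschitz function $\psi$ and $a>0$, the product rule gives
$$\tfrac1{s+a}(\psi f)=\psi\cdot\tfrac1{s+a}f-\tfrac1{s+a}\left(\dot\psi\cdot\tfrac1{s+a}f\right).\tag{10}$$
Replace every model by its shift under $s\mapsto s+j\omega$. Then, on $(-\infty,0)$,
$$Ez^\omega=w^\omega,\qquad E_kz^\omega=r_k^\omega,\qquad u^\omega=\mathcal Fz^\omega-\tfrac1{s+2}\dot{\mathcal F}z^\omega+v^\omega.\tag{11}$$

*Passage to the limit.* Scale the signals so that $\int_{-2D}^0|z^\omega|^2=1$, and let $i\to\infty$. By (9), $B^\omega\to0$ and $e^{\delta t/2}z^\omega$ stays bounded in $H^{1/4}(\mathbb R)$. Along a diagonal subsequence, all the shifted models converge, and $z^\omega$ converges weakly in $L^2(e^{\delta t}dt)$ to a signal $z_\infty$. By Rellich's theorem the convergence is strong on $(-2D,0)$. So $z_\infty\ne0$ there.

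The shifted transfer functions converge boundedly and pointwise on the line $\operatorname{Re}s=-\delta/2$. Hence the operators they define on $L^2(e^{\delta t}dt)$ converge strongly, and so do their adjoints. Each convolution term in (11) therefore converges weakly. The sums $\mathcal Fz^\omega$ and $\dot{\mathcal F}z^\omega$ are locally finite, and bounded by (5), so they also converge weakly.

Thus $z_\infty$ satisfies the hypotheses of Lemma 2.3 for the limiting models. It follows that $z_\infty=0$ on $(-\infty,0)$. This contradiction proves (8).

*Summation.* Let $t_k\le t<t_{k+1}$. Multiply (8) by $e^{-2\mu(t_k-t_n)}$ and sum over $n\le k$. Summing geometric series as in (2), we obtain
$$\|z\|^2_{\mu,t_{k-1}}\le C\epsilon\|z\|^2_{\mu,t}+CC_\epsilon B^2_{\mu,t}.$$
Lemma 2.2, applied $2D$ times, gives $\|z\|_{\mu,t}\le C(\|z\|_{\mu,t_{k-1}}+B_{\mu,t})$. A sufficiently small $\epsilon$ completes the proof. $\square$

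## 3. Main Results

**Theorem 3.1.** *Let $\mathcal P$ satisfy A.1 and A.2, and let $\ell>0$. The following are equivalent.*

*(i) $\mathcal P$ satisfies A.3.*

*(ii) There are a controller with latency $\ell$ and a number $\gamma$ such that $\|z\|_{0,t}\le\gamma\|w\|_{0,t}$ for every $E\in\mathcal P$, every $w$ and every $t$.*

*Under (i), the controller and $\gamma$ can be chosen so that also $\|z\|_{\mu,t}\le\gamma\|w\|_{\mu,t}$ for some $\mu>0$. In particular, the response to a disturbance of finite duration decays exponentially.*

For the $\mathcal H^\infty$ problem, let $y=Pu+d$, so that $w=Md$. The regulated output is
$$e=Wz+Vd,$$
with fixed real weights $W,V\in\mathcal H^\infty_{\delta_0}$. Mixed sensitivity is the case $e=(W_1y,\,W_2(y-d))$.

A stabilizing linear time-invariant controller with latency $\ell$ produces $z=Gw$, where
$$G\in\mathcal H^\infty,\qquad EG=I,\qquad\Pi G\in e^{-\ell s}\mathcal H^\infty.\tag{12}$$
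For $\Gamma>0$, define
$$\gamma_\Gamma(E)=\inf\left\{\|WGM+V\|_\infty:\ G\text{ satisfies (12)},\ \|G\|_\infty\le\Gamma\right\},$$
with $\inf\emptyset=\infty$. As $\Gamma\to\infty$, this decreases to the optimal cost $\gamma_{opt}(E)$. For mixed sensitivity, $\gamma_{opt}(E)$ is the usual optimum for the plant $e^{-\ell s}P$. So the latency costs nothing when the physical plant has a dead time of at least $\ell$.

Finally, put $[d]=\sup_t\|d\|_{L^2(t,t+1)}$.

**Theorem 3.2.** *Let $\mathcal P$ satisfy A.1–A.3, and let $\ell,\Gamma,\varepsilon>0$. There are a randomized controller with latency $\ell$ and constants $\gamma_*,C_*$ such that the following hold for every $E\in\mathcal P$.*

*(a) For every outcome of the randomization, every $w$ and every $t$,*
$$\|z\|_{0,t}\le\gamma_*\|w\|_{0,t}.$$

*(b) For every deterministic $d\in H^1(\mathbb R)$ that vanishes for $t<0$,*
$$\left(\mathbb E\|e\|^2\right)^{1/2}\le\gamma_\Gamma(E)\|d\|+\varepsilon\left(\|d\|+\|\dot d\|\right)+C_*[d].\tag{13}$$

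**Remarks:**

1. The last term of (13) does not grow with the duration of $d$. Let $\operatorname{pow}(f)^2=\limsup_{t\to\infty}t^{-1}\mathbb E\|f\|_{0,t}^2$. If $d$ is locally $H^1$ and $[d]<\infty$, cutting $d$ off smoothly after time $t$ and using causality gives
$$\operatorname{pow}(e)\le(\gamma_\Gamma(E)+\varepsilon)\operatorname{pow}(d)+\varepsilon\operatorname{pow}(\dot d).$$
2. Consider mixed sensitivity for the plants (3), under A.3. Suppose $|R|$, $|T|$ and $|W_1|$ are bounded away from zero on the imaginary axis, uniformly over the family. Then $\gamma_\Gamma=\gamma_{opt}$ on $\mathcal P$ for large $\Gamma$. Indeed, the components of $G$ are $(S-1)/R$ and $S/T$, where $S$ is the sensitivity. The cost bounds $|W_1S|$, and $\gamma_{opt}$ is bounded on $\mathcal P$ by Lemma 3.1.
3. The last term of (13) cannot be omitted. Take $\ell=1$, $0<a<1$, $P=\pm1/(1-ae^{-s})$ and $e=y/(1-ae^{-s})$. With the sign known, the sensitivity $1-ae^{-s}$ gives cost $1$. Now let $d$ be smooth and supported in $(0,1)$. For a controller satisfying (a), $e=d$ on $(0,1)$ and $e(t)=ad(t-1)\pm u(t)$ on $(1,2)$, where $u$ does not depend on the sign. So $\mathbb E\|e\|^2\ge(1+a^2)\|d\|^2$ for one of the two signs.

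In the proofs we rescale time so that $\ell=1$. When constructing controllers, we replace $\mathcal P$ by its closure under locally uniform convergence. This preserves A.1–A.3 and makes $\mathcal P$ compact in that topology.

### 3.1 Uniform Factorization of the Plants

**Lemma 3.1.** *Under A.1–A.3, there are $\delta$ and $K$ such that every $E\in\mathcal P$ belongs to a model $(E,F^\circ)$ with real coefficients.*

*Proof.* All bounds below are uniform over $\mathcal P$. By Cauchy's estimate, $EE^*\ge\kappa^2I/4$ on some half plane $\operatorname{Re}s>-2\delta$. We work on this half plane.

The matrix corona theorem (Fuhrmann, 1968; Nikolskii, 1986) states that such an $E$ has a bounded analytic right inverse $J$, with a bound depending only on $K_0$, $\kappa$ and $p$. We complete $E$ to an invertible matrix as in Tolokonnikov's lemma.

By the Beurling–Lax theorem, the kernel of $E$ in $\mathcal H^2$ is $\Theta_0\mathcal H^2$, with $\Theta_0$ inner. It contains $(I-JE)\mathcal H^2$. Hence $I-JE=\Theta_0X$, where $X$ is analytic and has the same norm as $I-JE$. Counting ranks shows that $\Theta_0$ has $m$ columns. Thus the square matrices $[J\ \ \Theta_0]$ and $\left[\begin{smallmatrix}E\\X\end{smallmatrix}\right]$ are inverse to each other. By conjugate symmetry, $J$ and $\Theta_0$ can be chosen real.

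Put $A=\Pi\Theta_0$. For $\operatorname{Re}s>\sigma$ we have $\Theta_0=\left[\begin{smallmatrix}I\\P\end{smallmatrix}\right]A$, so $A^{-1}=X\left[\begin{smallmatrix}I\\P\end{smallmatrix}\right]$ is bounded there. We next construct $Y$ with
$$Y,\ Y^{-1}\in\mathcal H^\infty_{2\delta},\qquad AY^{-1}-I\in e^{-s}\mathcal H^\infty_{2\delta}.\tag{14}$$

The function $B=A^{-1}A'$ is bounded on $\operatorname{Re}s>\sigma$. Multiply its impulse response by a fixed real, smooth, compactly supported function that equals $1$ on $[-1,1]$. Call the resulting finite impulse response filter $B_0$.

On each vertical line, $B_0$ is the convolution of $B(\sigma+1+j\,\cdot)$ with an integrable function, whose $L^1$ norm is locally bounded in $\operatorname{Re}s$. So $B_0$ is entire and bounded on vertical strips. Being causal, it is bounded on every right half plane. The impulse response of $B-B_0$ vanishes before time $1$, so $B-B_0=O(e^{-\operatorname{Re}s})$ for $\operatorname{Re}s>\sigma$.

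Successive approximation, integrating horizontally from $+\infty$, gives an analytic solution $Z=O(e^{-\operatorname{Re}s})$ of
$$Z'=(I+Z)A(B_0-B)A^{-1},\qquad\operatorname{Re}s>\sigma.$$
Then $Y=(I+Z)A$ satisfies $Y'=YB_0$, so it extends to an entire function. Both $Y$ and $Y^{-1}$ are bounded for large $\operatorname{Re}s$. Gronwall's inequality on horizontal lines bounds them on $\operatorname{Re}s>-2\delta$. Since $AY^{-1}=(I+Z)^{-1}$ for large $\operatorname{Re}s$, (14) follows.

Put $\Theta=\Theta_0Y^{-1}$ and $F^\circ=(AY^{-1}-I)YX$. Then $(\Pi-F^\circ)\Theta=I$ and $F^\circ J=0$. So $(E,F^\circ)$ is a model, with inverse $[G^\circ\ \ \Theta]$, where $G^\circ=J-\Theta\Pi J$. $\square$

The solutions of (12) are exactly $G=G^\circ+\Theta Q$ with $Q\in e^{-s}\mathcal H^\infty$; here $Q=(\Pi-F^\circ)G$. The controller $u=(F^\circ+QE)z$ realizes this $G$ and leaves $\Theta$ unchanged.

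### 3.2 Finite Gain Controller Design

*Proof of Theorem 3.1.* Assume (ii). Treating real and imaginary parts separately, we see that every $w\in L^2(0,\infty)$ equals $Ez$ for some $z$ with $\|z\|\le\gamma\|w\|$. Fix $\operatorname{Re}s>0$ and a unit vector $x$, and take $w(t)=e^{-\bar st}x$. Evaluating Laplace transforms at $s$ gives
$$\frac{\|w\|}{\sqrt{2\operatorname{Re}s}}=|x^*E(s)\hat z(s)|\le|x^*E(s)|\frac{\gamma\|w\|}{\sqrt{2\operatorname{Re}s}}.$$
So A.3 holds with $\kappa=1/\gamma$.

Assume (i). Use the models of Lemma 3.1, with $D\ge D_0$ and $t_k=kD$. The controller is as follows.

1. At time $t_k$, choose $E_k\in\mathcal P$ to minimize $\|\tilde Ez\|_{t_k}$ over $\tilde E\in\mathcal P$.
2. Let $F_k$ be the controller attached to $E_k$, and apply $u=\mathcal Fz$.

The criterion is continuous in $\tilde E$ by dominated convergence, so the minimum exists. The controller has latency $1$, because $\psi_k$ vanishes before $t_k+1$ and $F_k$ contains a unit delay.

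The true plant is a candidate, so $\|r_k\|_{t_k}\le\|w\|_{t_k}$. Lemma 2.4 and (2) give $\|z\|_{\mu,t}\le C\|w\|_{\mu,t}$ for $0\le\mu\le\delta/4$. $\square$

### 3.3 Near-Optimal $\mathcal H^\infty$ Controller Design

This section proves Theorem 3.2. The constants $c$ and $C$ may now also depend on $\Gamma$ and the weights. All finite values of $\gamma_\Gamma$ are at most $\bar\gamma=\|W\|_\infty\Gamma K_0+\|V\|_\infty$. Put
$$\beta=\min\{1,\ \varepsilon/(\bar\gamma+6)\}.$$

#### 3.3.1 The candidate controllers

Objects attached to a second plant $\tilde E$ carry a tilde. We compare two plants by
$$\rho(E,\tilde E)=\sup_{\operatorname{Re}s>-\delta}\frac{|\tilde E\Theta|+|E\tilde\Theta|}{|s+2|}.$$
Because of the denominator, $\rho$ is continuous under locally uniform convergence of models.

**Lemma 3.2.** *After decreasing $\delta$ and increasing $K$, one can attach to each $\tilde E\in\mathcal P$ a real model $(\tilde E,\tilde F)$ whose closed-loop map $\tilde\Phi=W\tilde G\tilde M+V$ satisfies*
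$$\left\|\frac{\tilde\Phi}{1+\beta s}\right\|_\infty\le\gamma_\Gamma(E)+2\beta+\frac c\beta\,\rho(E,\tilde E)\qquad\text{for every }E\in\mathcal P.\tag{15}$$

*Proof.* Let $G$ satisfy (12) for $E$, with $\|G\|_\infty\le\Gamma$. Put
$$Q_1=(\Pi-\tilde F^\circ)GE\tilde G^\circ,\qquad G_1=\tilde G^\circ+\tilde\Theta Q_1.$$
Then $Q_1\in e^{-s}\mathcal H^\infty$, and $\|Q_1\|_\infty\le\Gamma_1$ for a constant $\Gamma_1$ independent of the two plants. We have the identities
$$\tilde\Theta(\Pi-\tilde F^\circ)=I-\tilde G^\circ\tilde E,\qquad I-GE=\Theta(\Pi-F^\circ)(I-GE).$$
They give
$$G_1\tilde E-GE=\tilde G^\circ(\tilde E\Theta)(\Pi-F^\circ)(I-GE)\tilde G^\circ\tilde E-G(E\tilde\Theta)(\Pi-\tilde F^\circ).$$
The last $p$ columns show that $|G_1\tilde M-GM|\le c|s+2|\rho(E,\tilde E)$ for $\operatorname{Re}s>0$. On this half plane, $|s+2|\le2|1+\beta s|/\beta$ and $|1+\beta s|\ge1$. Therefore the infimum of
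$$\left\|\frac{W(\tilde G^\circ+\tilde\Theta Q)\tilde M+V}{1+\beta s}\right\|_\infty\quad\text{over }Q\in e^{-s}\mathcal H^\infty,\ \|Q\|_\infty\le\Gamma_1,\tag{16}$$
is at most $\gamma_\Gamma(E)+c\rho(E,\tilde E)/\beta$.

Problem (16) involves only $\tilde E$. Choose a real $Q$ within $\beta$ of its infimum. The other factors in (16) are uniformly bounded and Lipschitz on the right half plane. So replacing $Q(s)$ by $Q(s+2\delta)$ gives the original function evaluated at $s+2\delta$, up to a uniform error $O(\delta)$. Choose $\delta$ so that this error is at most $\beta$, and put $\tilde F=\tilde F^\circ+Q(\cdot+2\delta)\tilde E$. These pairs are models with a common $K$. $\square$

We use these models from now on. The next lemma says that two plants are close if they nearly share a response to a unit pulse in each input.

**Lemma 3.3.** *Given $\rho_0,K'>0$, there are $H\ge1$ and $\theta>0$ with the following property for any two models. Suppose an $(m+p)\times m$ signal $Z$ on $(-\infty,H)$ satisfies $\|Z\|_H\le K'$, and each of*
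$$\|EZ\|_H,\qquad\|\tilde EZ\|_H,\qquad\|Z\|_{\delta,0},\qquad\|\Pi Z-I\|_{L^2(0,1)}$$
*is at most $\theta$. Then $\rho(E,\tilde E)\le\rho_0$.*

*Proof.* Fix $H$ with $2K^2e^{-\delta H}<\rho_0$. If no $\theta$ works, let $\theta\to0$ and pass to limits as in Lemma 2.4. We obtain models with $\rho(E,\tilde E)\ge\rho_0$ and a weak limit $Z$. This limit vanishes for $t<0$, has $\Pi Z=I$ on $(0,1)$, and satisfies $EZ=\tilde EZ=0$ up to time $H$.

By (4), $Z=\Theta\Xi$ with $\Xi=(\Pi-F)Z$. The signal $\Xi$ vanishes for $t<0$ and equals $I$ on $(0,1)$. Let $f$ be the impulse response of $\tilde E\Theta/(s+2)$. Then $f*\Xi=0$ on $(0,H)$.

If the support of $f$ started at some $a<H$, we would have $\int_a^tf=0$ for all $t$ slightly larger than $a$. This is impossible. Thus $\tilde E\Theta\in e^{-Hs}\mathcal H^\infty_{2\delta}$, and so $|\tilde E\Theta|\le K^2e^{-\delta H}$ on $\operatorname{Re}s>-\delta$. The same bound holds for $E\tilde\Theta$. This contradicts $\rho(E,\tilde E)\ge\rho_0$. $\square$

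#### 3.3.2 Controller structure

The controller has parameters $D\ge D_0$, $\eta\in(0,1)$ and $\Omega\ge2$, which are fixed at the end of the proof. Take $H$ and $\theta$ from Lemma 3.3 with $\rho_0=\Omega^{-2}$ and $K'=c/\eta$, where $c$ is the constant in (17) below. Put
$$L(s)=\frac{s+2}{s+\Omega},\qquad\text{so that}\quad\|L\|_{(\delta)}\le1,\quad\|L^{-1}\|_{(\delta)}\le\Omega.$$
Draw $t_0$ uniformly from $\{0,-1,\dots,1-D\}$, and draw vectors $b_k$ uniformly from $\{-1,1\}^m$, all independently. At time $t_n$, proceed as follows.

1. Compute $\alpha_n=\|z\|_{L^2(t_{n-1},t_n)}$, the energy $A_n=\|z\|^2_{0,t_n}=\sum_{k\le n}\alpha_k^2$, and the correlation
$$S_n(\tau)=\sum_{k:\ t_k+1+H\le t_n}\alpha_k\,z(t_k+1+\tau)\,b_k^{\mathsf T},\qquad\tau<H.$$
2. Say that $\tilde E\in\mathcal P$ *passes* if $\|\tilde ES_n\|_H\le\theta\eta A_n$.
3. Among the plants that pass, choose $E_n$ to minimize $\|L\tilde Ez\|_{t_n}$. If none passes, choose any $E_n\in\mathcal P$.

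The control input is
$$u=\mathcal Fz+v,\qquad v=\eta\sum_k\alpha_kb_k\mathbf 1_{(t_k+1,\,t_k+2)}.$$
The minimum in Step 3 exists by compactness, and the latency is $1$. On a bounded time interval only finitely many outcomes are relevant, so all signals are measurable.

The Cauchy–Schwarz inequality and (2) give
$$\|S_n\|_H\le cA_n,\qquad\|ES_n\|_H\le cA_n^{1/2}\|w\|_{0,t_n},\tag{17}$$
with $c$ independent of $H$.

We have $\|v\|=\eta\sqrt m\,\|z\|$ and $\|v\|_{\mu,t}\le C\eta\|z\|_{\mu,t}$. For $\eta$ small in terms of $D$, the term $v$ in Lemma 2.4 can therefore be absorbed. This leaves
$$\|z\|^2_{\mu,t}\le C\Big(\|w\|^2_{\mu,t}+\sum_{t_k\le t}e^{-2\mu(t-t_k)}\|r_k\|^2_{t_k}\Big),\qquad0\le\mu\le\delta/4.\tag{18}$$

*Proof of Theorem 3.2(a).* If the true plant passes at time $t_k$, then
$$\|Lr_k\|_{t_k}\le\|Lw\|_{t_k},\qquad\text{and hence}\qquad\|r_k\|_{t_k}\le\Omega\|w\|_{t_k}.\tag{19}$$
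If it fails at time $t_n$, then (17) gives $A_n\le c(\theta\eta)^{-2}\|w\|^2_{0,t_n}$. Also, $\sum_{k\le n}\|r_k\|^2_{t_k}\le cA_n$ by (1) and (2).

Use this bound at the last failure time $t_n\le t$, if there is one, and use (19) afterwards. Then (18) with $\mu=0$ proves (a). $\square$

#### 3.3.3 The cost of the controller

*Proof of Theorem 3.2(b).* We may assume $\gamma_\Gamma(E)<\infty$. The rules above are invariant under scaling of the signals, and the estimates do not depend on how ties are broken. So we may also assume $\|d\|=1$. By (a), $A_\infty=\|z\|^2$ is bounded by a deterministic constant.

We write $o(1)$ for a uniformly bounded random variable that tends to zero in probability as $[d]\to0$. The convergence is uniform in $E$ and $d$, with the controller parameters fixed.

*Step 1: the selected plants become accurate.* The number $\alpha_k$ depends only on $t_0$ and on $b_i$ for $i<k$, and $w$ is deterministic. So the $ES_n$ are partial sums of a Hilbert space valued martingale with increments $\alpha_kw(t_k+1+\cdot)b_k^{\mathsf T}$. Since $\|w\|_t\le c[d]$, Doob's inequality gives
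$$\mathbb E\sup_n\|ES_n\|_H^2\le c[d]^2\,\mathbb EA_\infty.$$
Thus $\sup_n\|ES_n\|_H=o(1)$. The true plant can fail only while $\theta\eta A_n$ is below this supremum. Hence
$$\sum_{k:\ E\text{ fails at }t_k}\|r_k\|^2_{t_k}=o(1).\tag{20}$$
Together with (19), this gives $\sup_k\|r_k\|_{t_k}=o(1)$. Then (18) with $\mu=\delta/4$ gives
$$\sup_t\|z\|_t+\sup_k\alpha_k=o(1).\tag{21}$$

The signal $z$ before $t_k+1$, and the signal $\mathcal Fz$ before $t_k+2$, depend only on $t_0$ and on $b_i$ for $i<k$. Also, $\mathbb E\,b_kb_k^{\mathsf T}=I$. Therefore
$$S_n\big|_{(-\infty,0)}\qquad\text{and}\qquad\Pi S_n\big|_{(0,1)}-\eta\sum_{k:\ t_k+1+H\le t_n}\alpha_k^2\,I$$
are partial sums of martingales. By (5), their increments have norm at most $c\alpha_k$ times the left side of (21). By Doob's inequality, their suprema are $o(1)$.

The last sum differs from $A_nI$ by at most $H+2$ terms, each of which is $o(1)$ by (21). So there is $\zeta=o(1)$ such that, for all $n$,
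$$\|ES_n\|_H\le\zeta,\qquad\|S_n\|_{\delta,0}\le\zeta,\qquad\|\Pi S_n-\eta A_nI\|_{L^2(0,1)}\le\zeta.$$
Let $n_0$ be the first index with $\theta\eta A_n>\zeta$. If there is none, put $n_0=t_{n_0}=\infty$. By (21),
$$\|z\|_{0,t_{n_0}}=o(1).\tag{22}$$
For $n\ge n_0$ the true plant passes, so $E_n$ also passes. Lemma 3.3, applied to $Z=S_n/(\eta A_n)$, gives
$$\rho(E,E_n)\le\Omega^{-2}\qquad(n\ge n_0).\tag{23}$$

*Step 2: high frequencies carry little energy.* Put $d_\beta=d+\beta\dot d$ and $\Lambda=\|Lz\|+\|Ld\|$. Note that $\|Ld\|\le2(\beta\Omega)^{-1}\|d_\beta\|$. Since $L=1-\frac{\Omega-2}{s+\Omega}$, identity (10) gives
$$Lu-\mathcal FLz=Lv+\tfrac{\Omega-2}{s+\Omega}\,\dot{\mathcal F}\,\tfrac1{s+\Omega}z.$$
The right side has norm at most $c(\eta+\Omega^{-1})\|z\|$. Apply Lemma 2.4, with $\mu=0$, to the signal $Lz$ and the sequence of models actually selected. Its residuals $Lr_k$ are bounded by (19) and (20). Thus
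$$\Lambda\le C\left((\beta\Omega)^{-1}\|d_\beta\|+(\eta+\Omega^{-1})\|z\|\right)+o(1),\tag{24}$$
where $C$ does not depend on $\eta$ or $\Omega$.

*Step 3: the cost on each interval.* Let $k\ge n_0$ and $I_k=(t_k,t_{k+1})$. Since $E(z-(0,d))=0$, identity (4) gives
$$z-(0,d)=\Theta\xi,\qquad\xi=(\Pi-F)(z-(0,d)).$$
Hence $r_k=M_kd+x_k$, where $x_k=E_k\Theta\xi$.

By (23), $\|E_k\Theta(1-L)\|_{(\delta)}\le\Omega^{-1}$. Also, $\|\xi\|_t\le\Omega\|L\xi\|_t$. Splitting $\xi=L\xi+(1-L)\xi$ therefore gives
$$\|x_k\|_t\le c\left(\|Lz\|_t+\|Ld\|_t\right)\qquad\text{for all }t.\tag{25}$$
Applying (4) to the $k$-th model, we obtain
$$\begin{aligned}z&=G_kM_kd+G_kx_k+\Theta_k(u-F_kz),\\ e&=\Phi_kd+WG_kx_k+W\Theta_k(u-F_kz).\end{aligned}\tag{26}$$
We estimate the three terms of $e$ on $I_k$.

For the first term, (15) and (23) give $\|\Phi_k/(1+\beta s)\|_\infty\le\gamma_\Gamma(E)+3\beta$ when $\Omega$ is large. Splitting $d_\beta$ at time $t_k$, we get
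$$\|\Phi_kd\|_{L^2(I_k)}\le(\gamma_\Gamma(E)+3\beta)\|d_\beta\|_{L^2(I_k)}+c\|d_\beta\|_{t_k+2}.$$

For the second term, use (25) at the integer times in each interval, and then (2). This gives
$$\sum_{k\ge n_0}\|WG_kx_k\|^2_{L^2(I_k)}\le c\Lambda^2.$$

For the third term, note that $u-F_kz$ vanishes on $(t_k+2,t_{k+1})$. Its contribution therefore has $L^2(I_k)$ norm at most $ca_k$, where $a_k=\|z\|_{t_k+2}$. By Lemma 2.2 and the first line of (26),
$$a_{k+1}\le ce^{-\delta D}a_k+c\left(\|d_\beta\|_{t_{k+1}+2}+\|v\|_{t_{k+1}+2}+\|x_k\|_{t_{k+1}}\right).$$
Take $D$ so large that $ce^{-\delta D}\le1/2$, and put $q^2=\sum_k\|d_\beta\|^2_{t_k+2}$. Since $a_{n_0}=o(1)$ by (21),
$$\Big(\sum_{k\ge n_0}a_k^2\Big)^{1/2}\le c\left(q+\eta\|z\|+\Lambda\right)+o(1).$$

It remains to treat the time before $t_{n_0}$. For any $G$ in the definition of $\gamma_\Gamma(E)$,
$$e=(WGM+V)d+W(z-GEz).$$
Since $\|d\|_{0,t}\le\|d_\beta\|_{0,t}$, (22) gives $\|e\|_{0,t_{n_0}}\le\gamma_\Gamma(E)\|d_\beta\|_{0,t_{n_0}}+o(1)$.

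Combining all the intervals by Minkowski's inequality, we obtain
$$\|e\|\le(\gamma_\Gamma(E)+3\beta)\|d_\beta\|+c\left(q+\eta\|z\|+\Lambda\right)+o(1).\tag{27}$$
The same estimates apply to the first line of (26). With (22) and $q\le c\|d_\beta\|$, they give
$$\|z\|\le c\left(\|d_\beta\|+\eta\|z\|+\Lambda\right)+o(1).\tag{28}$$

*Step 4: choice of the parameters.* Averaging over $t_0$ and using (2),
$$\mathbb Eq^2=\frac1D\sum_{i\in\mathbb Z}\|d_\beta\|_{\delta,i}^2\le\frac cD\|d_\beta\|^2.$$
First choose $D$ so large that the term $cq$ in (27) has root mean square at most $\beta\|d_\beta\|$.

Next choose $\eta$ small and $\Omega$ large. Then (24) and (28) give $\|z\|\le c\|d_\beta\|+o(1)$, and the term $c(\eta\|z\|+\Lambda)$ in (27) is at most $\beta\|d_\beta\|+o(1)$. None of these choices depends on $H$, $\theta$, $E$ or $d$.

Consequently there is $p_0>0$ such that, whenever $[d]\le p_0$,
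$$\left(\mathbb E\|e\|^2\right)^{1/2}\le(\gamma_\Gamma(E)+5\beta)(1+\beta\|\dot d\|)+\beta\le\gamma_\Gamma(E)+\varepsilon(1+\|\dot d\|).$$
If $[d]>p_0$, part (a) bounds $\|e\|$ by a fixed constant, and hence by $C_*[d]$ for a suitable $C_*$. This proves (13). $\square$

**Corollary 3.1.** *Consider a compact family of delay plants as in Lemma 2.1. If each plant can be stabilized separately with finite $L^2$ gain from $w$ to $z$, then Theorem 3.1(ii) and the conclusions of Theorem 3.2 hold for the whole family.*

*Proof.* The necessity argument in Theorem 3.1 gives A.3 for each plant alone. By Lemma 2.1, A.3 then holds for the family. $\square$

## 4. Example

Consider
$$P(s)=e^{-\tau s}\frac{1-ae^{-hs}}{1+ae^{-hs}},\qquad a\in[2,3],\quad h\in[1,2],\quad\tau\in[0.1,\,1].$$
Each plant has infinitely many poles and zeros on the line $\operatorname{Re}s=(\log a)/h$. Write $T=1+ae^{-hs}$ and $R_*=1-ae^{-hs}$.

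Even with $a$ and $h$ known, no countable list of time-invariant controllers covers an interval of values of $\tau$. Suppose one did. By Baire's theorem, some controller $-Y/X$ in the list, with $X,Y\in\mathcal H^\infty$ coprime, would satisfy
$$|XT+YR_*e^{-\tau s}|\ge\kappa'>0\qquad(\operatorname{Re}s>0)$$
for all $\tau$ in a subinterval. Shift $s$ by $2\pi jn/h$, and let $X_\infty$ and $Y_\infty$ be limits along a subsequence. Changes of order $1/n$ in $\tau$ give the second term any phase. Hence
$$\Big|\,|X_\infty T|-|Y_\infty R_*e^{-\tau s}|\,\Big|\ge\kappa'\qquad(\operatorname{Re}s>0).$$
The difference inside the bars is then negative at the zeros of $T$ and positive for large $\operatorname{Re}s$. This contradicts its continuity.

Now assign a dead time $\ell=0.1$ to the controller, and put $R=e^{-(\tau-\ell)s}R_*$. Since $T+R_*=2$, the functions $R$ and $T$ have no common zero. The polynomials $\varphi_T=1+ar$ and $\varphi_R=1-ar$ have no common root. By Lemma 2.1 and Theorem 3.1, one controller gives finite gain and exponential decay for all $(a,h,\tau)$.

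On the imaginary axis, $|R|\ge1$ and $|T|\ge1$. Take stable proper rational weights with $|W_1|$ bounded away from zero there. By Remark 2, inequality (13) holds with the unconstrained mixed sensitivity optimum of the actual plant.

Theorem 3.1 also applies with $a=1$. This is the undamped string with force input and velocity output at one end, the example of Datko et al. (1986). The theorem allows both its round-trip time and its feedback delay to be unknown.

## 5. Concluding Remarks

Under A.1 and A.2, uniform coprimeness is the only requirement for finite gain control of an unknown plant. The restriction to finitely many unstable poles, which robust time-invariant designs need, disappears. With random probing, the optimal $\mathcal H^\infty$ cost is also recovered, in the sense of (13).

The results have several limitations. The gains and the constant $C_*$ come from compactness arguments and are not explicit, and neither are the probing parameters in Theorem 3.2. Each step of the controller solves a global minimization problem over the family. The plant is constant in time, and the weights are proper and stable. Finally, it is not shown here whether the randomization or the term $\varepsilon\|\dot d\|$ can be removed from Theorem 3.2.
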